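# Threshold adaptation beats criticality exponentially in the single-neuron readout of weak inputs to all-to-all networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Excitable networks are thought to sense weak stimuli best at a critical point, and threshold adaptation has been proposed as a way to perform comparably without tuning the synapses. We prove that adaptation can do exponentially better. We consider $N$ stochastic neurons with all-to-all, possibly heterogeneous, supercritical coupling, whose thresholds jump at each spike and relax slowly to the resting potential. Each neuron receives an input spike with small probability $p$ per step. The interspike intervals of any single neuron then give $p$ within a constant factor, in a time of order $\log(1/p)+1/(Np)$. Starting from rest, this holds after any history of weak stimuli, for a time exponential in $N$. No network of bounded synaptic gain performs this single-neuron task faster by more than a constant factor. In contrast, for $p\ge 1/N$, a homogeneous all-to-all network with constant thresholds and bounded gain needs a time at least of order $p^{-1/4}$ to follow a changing stimulus, and $p^{-1/2}$ at criticality. With strong homogeneous coupling, large threshold jumps and large $Np$, slower recovery makes the relative error of the adaptive estimate arbitrarily small.

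A stimulus that reaches each neuron only rarely must be pooled by the network before a downstream cell can notice it. The standard proposal for doing so is a critical point, where the dynamic range of the mean firing rate is largest (Kinouchi & Copelli, 2006; Larremore *et al.*, 2011). Wave propagation in chains and trees also enlarges this range (Copelli *et al.*, 2002; Gollo *et al.*, 2009). Near a bifurcation, one output can retain a finite fraction of the information rate of many sensors (Graf & Machta, 2024). Wang *et al.* (2026) proved such a result for one node of a critical spin network, in the limit of infinite observation time. Critical networks are slow, however, and with a finite integration time the best constant coupling can be subcritical (Azizpour *et al.*, 2026).

Girardi-Schappo, Maler & Longtin (2025) asked whether firing threshold adaptation alone can make the coding of weak inputs both optimal and robust. Using simulations and mean-field theory, they found that adaptation moves weak signals into the fluctuations of activity, over a broad range of couplings. They also found a smaller dynamic range than that of the critical network. This leaves open what the best possible performance is, and whether adaptation or criticality attains it.

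Can adaptation outperform the critical point that it replaces? Here we answer this question, measuring performance by the time needed to read a changing stimulus from one neuron. We determine the optimal time up to a constant factor. Adaptive networks attain it throughout the supercritical phase, provided that thresholds recover slowly and come to rest at the resting potential. Homogeneous constant-threshold networks miss it by an exponential margin. The mechanism is a cycle of bursts that extinguish themselves, separated by silences whose length measures the input.

## Results

We use the stochastic integrate-and-fire network of Girardi-Schappo *et al.* (2025), with one change described below. Neuron $i$ fires at step $t$ if $X_i(t)=1$, and $\rho(t)=N^{-1}\sum_iX_i(t)$ is the activity. Its synaptic drive is $z_i(t)=\sum_jW_{ij}X_j(t)$, and $a_i(t)\ge0$ is the height of its threshold above the resting potential. A Poisson input of rate $r$ fires it with probability $p=1-e^{-r}\approx r$, which may depend on time. Given the past, the neurons fire independently at step $t+1$ with probabilities $P_i(t)$, where

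$$
\begin{aligned}
P_i(t)&=p_t+(1-p_t)\,[1-X_i(t)]\,\Phi\big(z_i(t)-a_i(t)\big),\\
a_i(t+1)&=q\,a_i(t)+u_i\big(a_i(t)\big)X_i(t+1).
\end{aligned}\tag{1}
$$

Here $\Phi(x)=\min\{1,\max\{x,0\}\}$, $q=1-1/\tau$, and $\tau$ is the recovery time. The network is *at rest* when all $X_i$ and $a_i$ vanish.

The change is that thresholds relax to the resting potential, whereas in the simulations of Girardi-Schappo *et al.* they decay below it. At rest, our thresholds thus have the same value as in their constant-threshold network.

Let $\lambda$ be the largest eigenvalue of $W$, so that the critical point is $\lambda=1$. For the adaptive network we assume that, for some fixed $w\ge2$,

$$
\frac1w\le NW_{ij}\le w,\qquad \frac1w\le u_i(\cdot)\le w,\qquad \lambda\ge1+\frac1w. \tag{2}
$$

The synapses need not be equal or symmetric. The jumps may be additive or capped multiplicative, and may differ between cells.

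We compare networks on the following task. Time is divided into *trials* of $T$ steps. In each trial the input is set to $p$ or to $p'>p$ by an independent fair coin, and the network is not reset between trials. An observer watches $k$ fixed neurons and guesses the input of each trial. In our lower bounds the observer also knows the entire history before the trial.

### A. Constant-threshold networks cannot follow weak inputs quickly

In a homogeneous network with constant thresholds, $\Phi(z_i-a_i)$ is replaced by a function $\phi(\rho(t))$. We allow any nondecreasing $\phi:[0,1]\to[0,1]$ with Lipschitz constant at most $w$. This includes subcritical, critical, supercritical and bistable networks, and $\phi$ may be tuned to $N$, $p$ and $p'$.

**Theorem 1.** *In such a network, the probability of a correct guess, averaged over $N$ or more consecutive trials, is at most*

$$\tfrac12+CkT^2\sqrt{p'+1/N},$$

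*where $C$ depends only on $w$. If the network is critical or subcritical, meaning $\phi(x)\le x$, starts at rest, and $p'\le1/4$, then the probability is at most $\frac12+kT\sqrt{p'}$ in every trial.*

Without memory, the firing probability can move quickly only during a transient. The network may amplify a weak input once, but it cannot keep doing so.

### B. Threshold adaptation gives a Fechner law in every neuron

Define the strictly decreasing function

$$
D(p)=\kappa\log\frac1p+\frac1{Np},\qquad \kappa=\frac1{\log(1/q)}+\frac1{\log\lambda}. \tag{3}
$$

For $p\ge1/N$ this is Fechner's logarithmic law, up to a bounded term. For much weaker inputs it is the waiting time for one input spike anywhere in the network.

The decoder has two integer parameters, $B$ and $n$. Call an interspike interval *long* if it exceeds $B$. The decoder records the first $n+1$ long intervals of one neuron that begin at or after a time $t_0$. It discards the first, lets $G$ be the shortest of the rest, and returns $\hat p=D^{-1}(G)$.

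**Theorem 2.** *For every $w\ge2$ there is $\tau_0$ with the following property. Given $\tau\ge\tau_0$ and $\varepsilon>0$, there are positive constants $B,n,K,C,c,p_0,N_0$, depending only on $w,\tau,\varepsilon$, for which the following holds.*

*Let a network (1) satisfy (2), have $N\ge N_0$ neurons, and start at rest. Let the inputs $p_t\in[0,p_0]$ be arbitrary before a time $t_0\le e^{cN}$, and equal to $p\in(0,p_0]$ during $[t_0,t_0+CD(p)]$. Then for any fixed neuron, with probability at least $1-\varepsilon$, the decoder finishes by time $t_0+CD(p)$ and*

$$p/K\le\hat p\le Kp .$$

The same network and decoder serve all $p\le p_0$, and $\tau$ does not grow with $N$ or $1/p$. In particular, for $p'=2K^2p\le p_0$, the task above is solved with one neuron and $T=O(\log(1/p')+1/(Np'))$, in every trial that starts before time $e^{cN}$.

The proof also gives a variance code. Over one burst cycle, with high probability, the mean of $\rho$ is of order $1/D(p)$, and its variance divided by its squared mean is of order $D(p)$.

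### C. No network of bounded gain is faster

Consider any network with $P_i(t)=p_t+(1-p_t)\Psi_{i,t}$, where $\Psi_{i,t}\in[0,1]$ is a function of all spikes up to time $t$. We say that it has *gain at most $w$* if there is a nonnegative matrix $L$, with row sums at most $w$, that has the following property. When two spike histories differ only on a set $J$ of neurons not containing $i$, their values of $\Psi_{i,t}$ differ by at most $\sum_{j\in J}L_{ij}$.

This allows arbitrary wiring, inhibition, and any dependence of a neuron on its own past. It includes (1) under assumption (2).

**Theorem 3.** *In a network of gain at most $w$, the probability of a correct guess in any trial is at most*

$$\tfrac12+\tfrac12\min\{Np'T,\;kp'(1+w)^T\}.$$

*Hence, for small $p'$ and $k\le p'^{-1/2}$, success with probability $3/4$ requires $T\ge c\,[\log(1/p')+1/(Np')]$, where $c>0$ depends only on $w$.*

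The time in Theorem 2 is therefore optimal up to a constant factor, at all weak inputs simultaneously. When the whole network receives of order one input spike per step, the single-neuron readout times compare as follows.

| Network | Readout time |
|---|---|
| Adaptive and supercritical, under (2) | $O(\log N)$ |
| Any network of bounded gain | $\Omega(\log N)$ |
| Homogeneous, constant thresholds, bounded gain | $\Omega(N^{1/4})$ |
| Homogeneous, constant thresholds, critical | $\Omega(N^{1/2})$ |

The comparison can also be stated as a dynamic range at fixed readout time $T$. As $N\to\infty$, the adaptive network reads inputs down to $e^{-cT}$. The critical network cannot go below order $T^{-2}$, and no network in Theorem 1 can go below order $T^{-4}$. In decibels, the range grows linearly in $T$ with adaptation and at most logarithmically without it.

### D. The relative error can be made arbitrarily small

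With strong coupling and enough input, the factor $K$ can be brought as close to 1 as desired.

**Theorem 4.** *Let $W_{ij}=\lambda/N$ with $\lambda\ge6$, and let all jumps equal a constant $u\ge2\lambda$. For every $\varepsilon>0$ and every sufficiently large $\tau$, one can choose the constants of Theorem 2, and a constant $\Lambda$, so that the following holds in the setting of that theorem. If $p\ge\Lambda/N$, then with probability at least $1-2\varepsilon$,*

$$e^{-\varepsilon}p\le\frac u\lambda\,e^{-G/\kappa}\le e^{\varepsilon}p .$$

## Discussion

### A. A mechanism of time-optimal coding

The three contributions to (3) come from three stages of a cycle. A burst raises so many thresholds that the remaining cells form a strictly subcritical network. The activity then falls faster than the thresholds do, and the network waits until they have come down to the level of the input, or of a single synapse. This stage gives the coefficient $1/\log(1/q)$.

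If no input spike is available at that point, the network waits a further time of order $1/(Np)$. The supercritical coupling then amplifies the seed, which gives the coefficient $1/\log\lambda$. The next burst resets the network for a new measurement.

The ingredients are known separately. Repeatedly quenching an unstable amplifier is Armstrong's (1922) superregenerative principle, whose logarithmic mode is classical (Whitehead, 1950). Logarithmic passage times near unstable states were studied by Stone & Holmes (1990). Population bursts caused by slow negative feedback are standard in neural models (Tabak *et al.*, 2000; Gigante *et al.*, 2007). Lemma 2 below is a uniform version of the overshoot of an epidemic (Kermack & McKendrick, 1927), and Ball *et al.* (2017) treated recurrent outbreaks with imported cases rigorously. What we add is a decoding guarantee that is uniform in network size, input and stimulus history, together with its optimality and the separation from constant thresholds.

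### B. The role and limits of adaptive thresholds

Our results support the proposal of Girardi-Schappo *et al.* that adaptation removes the need to tune the coupling. In the present setting it also removes the need to be near the critical point. They predict that, in the Fechner regime, the interval between bursts grows by about $\tau\log10$ per decade of decreasing input when $\tau$ is large.

The resting threshold does have to match the resting potential, as it does in the critical network. The proof of Theorem 2 uses the firing probabilities only through (4) below, so it tolerates offsets of up to half the weakest input. Some such condition is natural, since a lower threshold causes spontaneous spikes that imitate the stimulus. We make no claim about the regime simulated by Girardi-Schappo *et al.*, in which thresholds decay far below the resting potential.

Theorem 2 concerns weak stimulus histories. After a strong stimulus, it applies again if weak inputs resume from a state in which at least a fixed fraction $\rho_0$ of the cells is firing (Lemma 2). Theorem 1 concerns homogeneous all-to-all networks, and does not exclude fast layered or spatial designs without adaptation. Finally, all results are asymptotic, and we have not optimized the constants.

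## Methods

### A. The stochastic model

In the notation of Girardi-Schappo *et al.*, $W_{ij}=\Gamma J_{ij}/N$ and $a_i(t)=\Gamma[\theta_i(t+1)-I]$, and the leak parameter is zero as in their study. The diagonal of $W$ has no effect because of the refractory step.

We write $\langle y\rangle=N^{-1}\sum_iy_i$, and $\mathbb E_t$ for expectation given the history up to time $t$. Statements made at a stopping time are conditional on the history up to that time. The constants $C,c>0$ may change from line to line and never depend on $N$ or on the inputs. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-cN}$.

Assume (2). Every reachable state satisfies $X_i/w\le a_i\le w\tau$, and

$$
\tfrac12p_t+(1-p_t)(1-X_i)\Phi(z_i-a_i)\le P_i\le2p_t+(z_i-a_i)_+ . \tag{4}
$$

Let $v$ be the left Perron vector of $W$ with $\langle v\rangle=1$. Since $v_j=\lambda^{-1}\sum_iv_iW_{ij}$ and $1\le\lambda\le w$, we have $w^{-2}\le v_j\le w$. The weighted activity $Y=\langle vX\rangle$ satisfies

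$$
\langle vz\rangle=\lambda Y,\qquad w^{-2}\rho\le Y\le w\rho,\qquad \rho/w\le z_i\le w\rho . \tag{5}
$$

By (4) and conditional independence,

$$
\mathbb E_tY(t+1)\le\lambda Y(t)+2p_t,\qquad \operatorname{Var}_tY(t+1)\le\frac wN\,[\lambda Y(t)+2p_t]. \tag{6}
$$

For a lower bound, suppose that $w\rho(t)\le1$. Let $H$ be a set of at most $hN$ neurons that contains all those firing at time $t$. Then

$$
\mathbb E_tY(t+1)\ge\tfrac12p_t+[\lambda-w^4(h+p_t)]\,Y(t)-w\min\{w\rho(t),\langle a(t)1_{H^c}\rangle\}. \tag{7}
$$

To see this, sum (4) against $v$. Outside $H$ use $\Phi(z-a)=z-\min\{z,a\}$, and note that $\langle vz1_H\rangle\le w^2h\rho\le w^4hY$.

### B. Constant thresholds: proof of Theorem 1

Put $f(x)=(1-x)\phi(x)$ and

$$\psi(x)=x+f(x)=1-(1-x)(1-\phi(x)).$$

The function $\psi$ is nondecreasing and $(w+1)$-Lipschitz. Define the potential $U(x)=\int_0^x[f(y)-y]\,dy$. For $x'=f(x)$ we have $\psi(x)=x+x'$, and therefore

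$$
U(x')-U(x)=\int_x^{x'}[\psi(y)-\psi(x)]\,dy\ge\frac{[\psi(x')-\psi(x)]^2}{2(w+1)}\ge\frac{[\phi(x')-\phi(x)]^2}{8(w+1)}. \tag{8}
$$

The last step uses $\psi(y)-\psi(x)\ge(1-x)[\phi(y)-\phi(x)]$ for $x<y$, together with $\min\{x,x'\}\le1/2$.

Write $\rho(t+1)=f(\rho(t))+\xi_t$. Given the past and the input, $\xi_t$ has mean in $[0,p']$ and second moment at most $p'^2+1/N$. Since $|U'|\le1$ and $U'$ is $(w+3)$-Lipschitz,

$$\mathbb E\,U(\rho(t+1))\ge\mathbb E\,U(f(\rho(t)))-C(p'+1/N).$$

Sum this and (8) over all steps, of which there are at least $N$, and use $|U|\le1$. Write $\phi_t=\phi(\rho(t))$, and note that $|\phi_{t+1}-\phi(f(\rho(t)))|\le w|\xi_t|$. It follows that the time average of $\mathbb E(\phi_{t+1}-\phi_t)^2$ is at most $C(p'+1/N)$. By Cauchy–Schwarz, the time average of $\mathbb E|\phi_{t+1}-\phi_t|$ is at most $C\sqrt{p'+1/N}$.

In a trial that starts at $t_0$, couple the $k$ observed neurons to $k$ auxiliary neurons. These start in the same states, receive no input, and have $\phi$ frozen at $\phi_{t_0}$. With common uniform random numbers, the two sets of spike trains differ with probability at most

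$$kTp'+kT\sum_{t_0\le t<t_0+T}\mathbb E|\phi_{t+1}-\phi_t| .$$

A guess made from the earlier history and the auxiliary trains is independent of the coin, so it is correct with probability $1/2$. Averaging over trials gives the first claim.

If $\phi(x)\le x$, Jensen's inequality gives $\mathbb E\rho(t+1)\le p'+\mathbb E\rho(t)[1-\mathbb E\rho(t)]$. By induction from rest, $\mathbb E\rho(t)\le\sqrt{p'}$. By symmetry, the observed neurons are silent throughout a trial except with probability $kT\sqrt{p'}$. Comparison with silent trains gives the second claim. ∎

### C. Bursts extinguish themselves

Set

$$h_0=\frac1{8w^5},\qquad \rho_0=\frac{h_0}{3w^4}.$$

We use a small level $\eta$, to be fixed in Section E. Let $M$ be the least integer with $w\tau q^M\le\eta^2$. A neuron that has been silent for $M$ steps then has $a_i\le\eta^2$, and $M\eta\to0$ as $\eta\to0$. Throughout, $\eta$ is small in terms of $w$ and $\tau$. The numbers $p_0$ and $1/N_0$ are chosen last, smaller than all other constants require.

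A time $t$ is *calm* if $\rho(s)<\eta$ for $t-M<s\le t$. Negative times count as rest. The first time $b$ after a calm time at which $\rho(b)\ge\eta$ is an *onset*.

**Lemma 1 (growth).** *W.o.p., after an onset $b$ the activity reaches $\rho_0$ at a time $b'\le b+C$.*

*Proof.* Suppose that $Y$ has grown by a factor of at least $1+1/(2w)$ at every step from $b$ to $t$, and that $\rho(t)<\rho_0$. By (5),

$$
\sum_{s=b}^t\rho(s)\le w^2(2w+1)Y(t)\le3w^3Y(t)\le3w^4\rho(t). \tag{9}
$$

Apply (7), with $H$ the set of neurons that fired in $[b-M,t]$. By (9) we may take $h+p_t\le h_0+M\eta+p_0\le2h_0$. Since $Y(t)\ge\eta/w^2$, the last term of (7) is at most $w\eta^2\le Y(t)/(8w)$. Thus

$$\mathbb E_tY(t+1)\ge\Big(1+\frac5{8w}\Big)Y(t).$$

By Hoeffding's inequality, w.o.p. $Y(t+1)$ falls short of its mean by at most $\eta/(8w^3)\le Y(t)/(8w)$, so the growth continues. Since $Y\le w$, it can continue for only $O(\log(1/\eta))$ steps. ∎

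Define the following constants, which depend only on $w$:

$$
m=\Big\lceil\frac{8w^2}{\rho_0}\Big\rceil+1,\quad \delta=\frac1m,\quad \alpha=\frac{\rho_0}{24w^4m},\quad \beta=\frac\alpha{2w},\quad m'=\Big\lceil\frac{6w^4}\beta\Big\rceil,\quad \tau_0=4(m+m').
$$

A state is *quenched* if $\rho\le\beta/w^2$ and there is a set $S$, possibly empty, such that:

- the restriction $W_S$ of $W$ to $S\times S$ has spectral radius at most $1-\delta$;
- $a_i\ge w\beta$ for every $i\notin S$.

**Lemma 2 (quench).** *If $\rho(b')\ge\rho_0$ at a stopping time $b'$, then w.o.p. the state is quenched at some time in $[b',b'+m+m']$.*

*Proof.* Count time from $b'$. Let $S_0=\{i:a_i(0)\le\alpha\}$, let $S_j$ consist of its members that do not fire at times $1,\dots,j$, and let $F_j=S_{j-1}\setminus S_j$. Put $S=S_m$.

No member of $S_0$ fires at time 0, because $\alpha<1/w$. So each $l\in S_{j-1}$ fires at time $j$ with probability at least $\min\{1,z_l(j-1)\}-2\alpha$. By Hoeffding's inequality, w.o.p. for all $i$ and all $1\le j\le m$,

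$$
z_i(j)\ge\sum_{l\in F_j}W_{il}\ge\sum_{l\in S}W_{il}\min\{1,z_l(j-1)\}-3w\alpha . \tag{10}
$$

Here we first apply the inequality to the sum over $S_{j-1}$, and then use $S\subset S_{j-1}$.

Suppose that $W_S$ has spectral radius above $1-\delta$. Let $x$ be its right Perron vector with $\max x=1$, so that $\min x\ge w^{-2}$. On $S$ we have $z(0)\ge y_0x$, where $y_0=\rho_0/w$. By induction, the middle term of (10) is at least $y_jx_i$ for $i\in S$, where

$$y_j=(1-\delta)y_{j-1}-3w^3\alpha\ge(1-\delta)^my_0-3w^3\alpha m\ge y_0/8 .$$

Taking $i$ with $x_i=1$ gives $|F_j|\ge N\rho_0/(8w^2)$ for every $j\le m$. This is impossible, since the $F_j$ are disjoint and $m>8w^2/\rho_0$. So $W_S$ has spectral radius at most $1-\delta$.

Up to time $m+m'$, recovery reduces any contribution to a threshold by at most half. Every neuron outside $S$ therefore has $a_i\ge\alpha/2=w\beta$ during $(m,m+m']$.

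Also, a neuron that has fired at least $2w^2$ times since time 0 has $a_i\ge w\ge z_i$, and fires again with probability at most $2p_0$. W.o.p. such spikes contribute at most $\beta/(2w^2)$ to $\rho$ at each step. All other spikes number at most $3w^2$ per neuron. The average of $\rho$ over $(m,m+m']$ is thus at most $\beta/w^2$, so the state is quenched at one of these times. ∎

For $1/N\le\zeta\le\beta$, let $s_\zeta$ be the largest integer $s$ with $\beta q^s\ge\zeta$.

**Lemma 3 (silence).** *Let the state be quenched at a stopping time $g$, and let $p_t\le\bar p\le\delta\zeta/(4w^2)$ for $t\ge g$. There is an event $\mathcal B$, determined by time $g+s_\zeta$ and of probability at least $1-Ce^{-cN\zeta}$, on which $\rho(g+s)\le\beta q^s$ for $0\le s\le s_\zeta$. For these $s$,*

$$
\mathbb E[\rho(g+s);\mathcal B]\le\beta(1-\delta)^s+2w^2\bar p/\delta . \tag{11}
$$

*The constants depend only on $w$ and $\tau$.*

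*Proof.* There is a vector $\ell\in[1,w^2]^N$ with $\sum_{i\in S}\ell_iW_{ij}\le(1-\delta)\ell_j$ for all $j$. To obtain it, extend the left Perron vector of $W_S$ to all $j$ by its eigenvalue equation, and rescale. If $S$ is empty, take $\ell=1$.

Put $Z=\langle\ell X\rangle$, so that $\rho\le Z$ and $Z(g)\le\beta$. Let $\mathcal B$ be the event that $Z(g+s)\le\beta q^s$ for all $s\le s_\zeta$.

If this bound holds at step $s$, then $z_i\le w\beta q^s\le a_i$ outside $S$. Hence

$$
\mathbb E_{g+s}Z(g+s+1)\le(1-\delta)Z(g+s)+2w^2\bar p\le(1-\delta/2)\beta q^s . \tag{12}
$$

Since $q\ge1-\delta/4$, the multiplicative Chernoff bound shows that the bound fails at step $s+1$ with probability at most $e^{-cN\beta q^s}$. These probabilities sum to at most $\sum_{i\ge0}e^{-cN\zeta(1+i/\tau)}\le Ce^{-cN\zeta}$. Iterating the first inequality of (12), on the event that the bound has held so far, gives (11). ∎

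We can now define the cycle. After an onset $b$, let $b'$ be the first time that $\rho\ge\rho_0$, and let $g$ be the first quenched time from $b'$ on. Put $\zeta_0=\eta q^{M+1}$ and $\bar b=g+s_{\zeta_0}$. We call $[b,\bar b]$ a *burst*.

By Lemmas 1–3 there is a constant $B>M$ such that, w.o.p., $\bar b-b\le B$ and $\bar b$ is calm. The next onset $b^+$ is the first time after $\bar b$ with $\rho\ge\eta$. All of this holds for arbitrary inputs $p_t\le p_0$. A union bound over bursts shows that, for a suitable $c$ and any $t_0\le e^{cN}$,

$$
\text{w.o.p. there is a calm time in }[t_0,t_0+B]. \tag{13}
$$

### D. The silence measures the input

From now on the input is a constant $p$, and $\nu=\max\{p,1/N\}$. In the next two lemmas, $t_1$ is a stopping time and $H$ is a set of at most $hN$ neurons determined at that time, with $h\le h_0$. Write

$$\bar a=\langle a(t_1)1_{H^c}\rangle,\qquad \Sigma(t)=\sum_{s=t_1}^t\rho(s).$$

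We apply (7) at time $t$ to $H$ together with the neurons that fired in $[t_1,t]$. This set has at most $[h+\Sigma(t)]N$ members, and the threshold average in (7) is at most $\bar aq^{t-t_1}$.

**Lemma 4 (waiting).** *Let $8w\nu\le y\le\eta$, and let $\sigma$ be the first $t\ge t_1$ with $\rho(t)\ge y$ or $\Sigma(t)>h_0$. Then, with $C$ depending only on $w$,*

$$
\mathbb E\sum_{t_1\le t<\sigma}[\rho(t)+p]\le Cy+C\sum_{s\ge0}\min\{y,\bar aq^s\}.
$$

*Proof.* Let $t<\sigma$ and $y'=3w^2y$. By (6), $\mathbb E_tY(t+1)\le2w^2y$. Since $(x-d)_+\le x^2/(4d)$ for $d>0$,

$$\mathbb E_t[Y(t+1)-y']_+\le\frac{\operatorname{Var}_tY(t+1)}{4w^2y}\le\frac{Y(t)+p}{32w}.$$

The coefficient of $Y(t)$ in (7) is at least $\lambda-3w^4h_0\ge1+5/(8w)$. So before $\sigma$, the process $\min\{Y,y'\}$ has conditional drift at least

$$\frac p4+\frac{Y(t)}{2w}-w^2\min\{y,\bar aq^{t-t_1}\}.$$

This process takes values in $[0,y']$. Summing the drift, and using (5) and monotone convergence, proves the claim. ∎

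Apply Lemma 4 at a calm time $t_1$, with $H$ empty and $y=\eta$. Since $\bar a\le w\tau$, the bound is $O(\eta\log(1/\eta))$, with a constant depending only on $w$ and $\tau$.

If $\sigma$ is not the next onset $b$, then $\Sigma(\sigma-1)\ge h_0-\eta$. Also, a given neuron fires at step $t+1$ with probability at most $w\rho(t)+2p$. By Markov's inequality, except with probability $O(\eta\log(1/\eta))$,

$$
\Sigma(b-1)\le h_0\quad\text{and the given neuron is silent on }(t_1,b]. \tag{14}
$$

**Lemma 5 (ignition).** *Fix $A$ and $\varepsilon'>0$, and put $\lambda_h=\lambda-w^4h$. If $\bar a\le A\nu$ and $\nu$ is small enough, then with probability at least $1-\varepsilon'$ the activity reaches $\rho_0/2$ by time*

$$t_1+\frac{\log(1/\nu)}{\log\lambda_h}+C\,\frac\nu p .$$

*Proof.* *First stage.* Apply Lemma 4 with $y=A_1\nu$, where $A_1$ is a large constant. Its bound is $O(\nu)$. With probability at least $1-\varepsilon'/2$ we therefore have $\sigma-t_1\le C\nu/p$ and $\Sigma(\sigma-1)\le C\nu$. For small $\nu$ this forces $\rho(\sigma)\ge A_1\nu$, and so $Y(\sigma)\ge A_1\nu/w^2$.

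*Second stage.* Call step $t\ge\sigma$ *regular* if

$$Y(t+1)\ge\mathbb E_tY(t+1)-Y(t)[NY(t)]^{-1/3}.$$

When $Y(t)\ge p$, (6) and Chebyshev's inequality show that the step is irregular with probability at most $2w^2[NY(t)]^{-1/3}$. At a regular step with $\rho(t)<\rho_0/2$, (7) gives

$$
\frac{Y(t+1)}{Y(t)}\ge\lambda_h-\epsilon_t,\qquad \epsilon_t=w^4[\Sigma(t)+p]+\frac{wA\nu}{Y(t)}+[NY(t)]^{-1/3}.
$$

We claim that while all steps are regular and $\rho<\rho_0/2$, this ratio is at least $1+1/(2w)$. If that is so before time $t$, then as in (9),

$$\Sigma(t)\le C\nu+3w^3Y(t)\le C\nu+h_0/2 .$$

Each of the three terms of $\epsilon_t$ is then at most $1/(8w)$, provided that $A_1/(A+1)$ is large in terms of $w$ and $\nu$ is small. Since $\lambda_h\ge1+7/(8w)$, the claim follows by induction.

By this geometric growth, an irregular step occurs with total probability $O(A_1^{-1/3})\le\varepsilon'/2$. Otherwise the stage has $O(\log(1/\nu))$ steps, and for small $\nu$ the sum of the $\epsilon_t$ is bounded in terms of $w$ alone. Hence $Y(\sigma+j)\ge c\nu\lambda_h^j$ during this stage. Since $Y\le w$, the stage lasts at most $\log(1/\nu)/\log\lambda_h+C_w$ steps, where $C_w$ depends only on $w$. ∎

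**Lemma 6 (period).** *For every $\varepsilon'>0$ there is $K$ such that, for small $\nu$, consecutive onsets satisfy*

$$
D(Kp)+B\le b^+-b\le D(p/K)-B \tag{15}
$$

*with probability at least $1-\varepsilon'$.*

*Proof.* Each estimate below fails with a probability that can be made arbitrarily small by the choice of constants.

Apply Lemma 3 at the quenched time $g$, with $\bar p=p$ and $\zeta=A_0\nu$, where $A_0$ is large. Put $t_1=g+s_\zeta$. Then

$$t_1-b=\frac{\log(1/\nu)}{\log(1/q)}+O(1).$$

For small $\nu$ we have $\zeta\le\zeta_0$, so $\bar b\le t_1<b^+$ on $\mathcal B$.

*Upper bound.* By (1),

$$
\langle a(t_1)\rangle\le w\tau q^{s_\zeta}+w\sum_{s=1}^{s_\zeta}q^{s_\zeta-s}\rho(g+s). \tag{16}
$$

By (11) and $1-\delta<q$, its expectation on $\mathcal B$ is $O(\nu)$. Markov's inequality and Lemma 5, with $H$ empty and $h=0$, give

$$b^+-t_1\le\frac{\log(1/\nu)}{\log\lambda}+C+\frac C{Np}.$$

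*Lower bound.* Since $1-\delta\le q^2$, (11) gives $\mathbb E[\rho(t_1);\mathcal B]\le C(\nu^2+p)$. By (6), $\mathbb E[Y(t_1+j);\mathcal B]\le C\nu\lambda^j$. Summing over $j$ and using Markov's inequality gives

$$b^+-t_1\ge\frac{\log(1/\nu)}{\log\lambda}-C.$$

Let $c_1$ be a small constant. If $Np\le c_1$, then except with probability $O(1/N+c_1)$, no neuron fires at any of the times $t_1,\dots,t_1+\lfloor c_1/(Np)\rfloor$. Starting the first-moment bound at the end of this interval adds $c_1/(Np)-1$ to the lower bound. If $Np>c_1$, this added term is negative anyway.

Altogether,

$$\kappa\log\frac1\nu+\frac{c_1}{Np}-C\le b^+-b\le\kappa\log\frac1\nu+\frac C{Np}+C .$$

Finally, $\log(1/\nu)=\log(1/p)-\log_+[1/(Np)]$ and $\kappa\log_+x\le c_1x/2+C$. So (15) holds for large $K$. ∎

### E. Reading one neuron: proof of Theorem 2

The conclusion depends only on times up to $t_0+CD(p)$, so we may keep the input equal to $p$ forever after $t_0$. Let $\bar b_0$ be the first calm time at or after $t_0$. Let $[b_j,\bar b_j]$, $j\ge1$, be the successive bursts defined from that time.

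*The neuron joins enough bursts.* Let $\chi_j=1$ if the observed neuron fires in $[b_j-M,\bar b_j]$, and $\chi_j=0$ otherwise. If it has been silent on $[b_j-M,b_j']$, then its threshold is at most $\eta^2$ and its drive is at least $\rho_0/w$. It then fires at time $b_j'+1$ with probability at least $c_2=\rho_0/(2w)$. Hence

$$\mathbb P(\chi_j=1\mid\chi_1,\dots,\chi_{j-1})\ge c_2 .$$

Let $j_1<j_2<\cdots$ be the indices $j\ge2$ with $\chi_j=1$. Choose $n$ with $(1-c_2)^{n-2}\le\varepsilon/4$, and an integer $Q\ge(4/\varepsilon)[1+(n+2)/c_2]$. With probability at least $1-\varepsilon/2$,

$$
j_{n+2}\le Q,\quad\text{and}\quad j_{l+1}=j_l+1\ \text{ for some }2\le l\le n-1. \tag{17}
$$

The numbers $n$ and $Q$ depend only on $w$ and $\varepsilon$. We now fix $\eta$ so small that (14) holds at all the calm times $\bar b_0,\dots,\bar b_Q$, except with probability $\varepsilon/8$. This fixes $B$.

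*The first burst comes in time.* By (13), w.o.p. $\bar b_0\le t_0+B$. Put $t_1=\bar b_0+\lceil\tau\log(1/\nu)\rceil$. If $b_1>t_1$, let $H$ be the set of neurons that fired in $[\bar b_0,t_1]$. By (14) it has at most $h_0N$ members, and all other thresholds are at most $w\tau\nu$. Lemma 5 gives $b_1\le t_0+CD(p)$, except with a further probability $\varepsilon/8$.

*Decoding.* Apply Lemma 6 to the first $Q$ bursts with $\varepsilon'=\varepsilon/(8Q)$. This fixes $K$. Take $p_0$ so small that $D(Kp_0)>B$. For large $N$, all the events above hold together with probability at least $1-\varepsilon$, and we assume that they do.

Every spike of the neuron in $[t_0,\bar b_Q]$ then lies in $[t_0,\bar b_0]$ or in a burst. Each of these windows has length at most $B$. By (15), distinct bursts are at least $D(Kp)>B>M$ apart. The long intervals are therefore, in order:

- at most one that starts in $[t_0,\bar b_0]$;
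- at most one that starts in burst 1;
- the intervals $I_l$ that run from burst $j_l$ to burst $j_{l+1}$, for $l=1,2,\dots$.

The $n$ intervals kept by the decoder all join distinct bursts, so $G\ge D(Kp)$. They include $I_2,\dots,I_{n-1}$. By (17) one of these joins consecutive bursts, so (15) gives $G\le D(p/K)$. This is the claimed bound on $\hat p$. The decoder finishes by time $\bar b_Q\le t_0+CD(p)$. ∎

For the variance statement in Results B, consider a cycle $[b_j,b_{j+1})$ on the same event. The activity reaches $\rho_0$, and by (14) its sum over the cycle is at most $B+2$. So $\sum\rho$ and $\sum\rho^2$ both lie in $[\rho_0^2,B+2]$, while the length of the cycle is of order $D(p)$.

### F. The speed limit: proof of Theorem 3

We use a finite-speed-of-propagation argument in the spirit of Lieb & Robinson (1972). From the same history, run the trial with inputs $p$ and $p'$, using common uniform random numbers. While the two histories agree, each neuron produces a disagreement with probability at most $p'$ per step. The runs therefore differ with probability at most $Np'T$.

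Next, let $d_s$ be the maximum over neurons of the probability that the two spike trains of that neuron differ within $s$ steps. If the trains of neuron $i$ agree so far, they disagree at the next step with probability at most $p'+\sum_{j\in J}L_{ij}$. Here $J$ is the set of neurons whose trains already differ.

Hence $d_{s+1}\le(1+w)d_s+p'$, and $d_T\le p'(1+w)^T$. The total variation distance between the two laws of the observations is thus at most $\min\{Np'T,kp'(1+w)^T\}$, which proves the theorem. ∎

### G. Arbitrary precision: proof of Theorem 4

Take $w=u$. Now $Y=\rho$ and $\nu=p$. In this section, $C$ and the $O(\cdot)$ terms depend only on $\lambda$ and $u$. Fix a small $\gamma\le1/(12\lambda)$ and put $j=\lceil\log_2(4/\gamma)\rceil$. We then take $\tau$ large, and after that $\eta$, $p_0$ and $1/\Lambda$ small.

*Shape of a burst.* After an onset $b$, let $t^*$ be the first time that $\lambda\rho\ge1$. Suppose that $\rho$ has at least doubled at every step from $b$ to some $t<t^*$. The fraction of neurons that have fired since $b-M$ is then at most $M\eta+2/\lambda\le0.4$. So

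$$\mathbb E_t\rho(t+1)\ge0.6\,[\lambda\rho(t)-\eta^2]\ge3\rho(t).$$

As in Lemma 1, w.o.p. the doubling continues until $t^*$. Thus at most a fraction $\gamma/2$ of the neurons fire in $[b,t^*-j)$.

Each neuron that is silent on $[b-M,t^*]$ fires at $t^*+1$ with probability at least $1-\eta^2$. A neuron that fires in $[t^*-j,t^*+1]$ keeps a threshold of at least $uq^{j+1}\ge(1-\gamma)u\ge\lambda$ through this window. It can therefore fire again there only because of the input.

Shift time so that $t^*+1=0$. We have shown that w.o.p., outside an exceptional set of at most $\gamma N$ neurons,

$$(1-\gamma)u\le a_i(0)\le(1+\gamma)u .$$

*The next burst is not early.* Put $x_s=(1-\gamma)uq^s/\lambda$, so that $x_0\ge1$. Let $s_-$ be the last $s$ with $x_s\ge(1+4\gamma\lambda)p$. Let $s_+$ be the first $s$ with $(1+\gamma)uq^s\le(1-\gamma)\lambda p$. Both satisfy

$$s_\pm=\frac{\log(u/\lambda p)}{\log(1/q)}+O(\gamma\tau).$$

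If $s\le s_-$ and $\rho(s)\le x_s$, then synapses can fire only exceptional neurons. So

$$\mathbb E_s\rho(s+1)\le p+\gamma\lambda\rho(s)\le(1-2\gamma\lambda)x_s .$$

Since $q\ge1-\gamma\lambda$, the argument of Lemma 3 applies. The event $\mathcal B$ that $\rho(s)\le x_s$ for all $0\le s\le s_-$ has probability tending to 1 as $\Lambda\to\infty$, and $\mathbb E[\rho(s);\mathcal B]\le2^{-s}+2p$ for these $s$. On $\mathcal B$ we also have $\rho(s_-)\le2p$. With (6), for every $i\ge0$,

$$
\mathbb E\Big[\sum_{s=j}^{s_-+i}\rho(s);\mathcal B\Big]\le C\,(2^{-j}+ps_-+p\lambda^i). \tag{18}
$$

Let $t^{**}$ be the time corresponding to $t^*$ in the next burst. It exceeds $j$ by (15). So (18) shows that, except with probability $O(\gamma)$,

$$t^{**}\ge s_-+\frac{\log(1/p)}{\log\lambda}-O(\log(1/\gamma)).$$

*The next burst is not late.* As in (16), $\mathbb E[\langle a(s_-)\rangle;\mathcal B]\le C\tau p$. Up to time $s_-$, on $\mathcal B$, nonexceptional neurons fire only because of the input. Hence, except with probability $O(\gamma)$, we have $\langle a(s_-)\rangle\le C\tau p/\gamma$, and at most $\gamma N$ nonexceptional neurons fire in $(0,s_-]$.

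Let $\sigma$ be the first time after $s_-$ with $\rho\ge\tau^2p$. For $s_+\le s<\min\{\sigma,s_-+\tau\}$, at most a fraction $\tau^3p\le\gamma$ of the neurons have fired in $[s_-,s]$. So at least a fraction $1-3\gamma$ are nonrefractory and have thresholds at most $(1-\gamma)\lambda p$. With $d(s)=\rho(s)-(1-\gamma)p$, this gives

$$\mathbb E_s\rho(s+1)\ge p+4d(s)_+ .$$

By the Chernoff bound, $d(s+1)\ge\gamma p/2+2d(s)_+$, except with probability $e^{-\gamma^2\Lambda/8}$ per step. Thus $\sigma\le s_++O(\log(\tau/\gamma))$, which is less than $s_-+\tau$ for small $\gamma$ and large $\tau$.

Now run the second stage of Lemma 5 with $t_1=s_-$, $H$ empty, $A=C\tau/\gamma$ and $A_1=\tau^2$. Except with probability $O(\tau^{-2/3})$, the activity reaches $\rho_0/2$ within $\log(1/p)/\log\lambda+C$ further steps. Doubling then brings it to $1/\lambda$ within $C$ more.

Combining the two bounds, except with probability $O(\gamma)$,

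$$
t^{**}-t^*=\kappa\log\frac u{\lambda p}+O\big(\gamma\tau+\log(\tau/\gamma)\big). \tag{19}
$$

*The readout.* A spike of the observed neuron in $(b,t^*-j]$ is generated before $\rho$ reaches $\gamma$. By the doubling, such a spike has probability $O(\gamma)$. By (18), a spike in the same burst after $t^*+j+2$ also has probability $O(\gamma)$. So, except with probability $O(\gamma)$, all its spikes in the burst lie within $j+2$ steps of $t^*$.

The number $Q$ in Section E does not depend on $\gamma$ or $\tau$. For small $\gamma$, these conclusions therefore hold in all $Q$ bursts, except with an additional probability $\varepsilon$. Every interval kept by the decoder joins distinct bursts, and one of them joins consecutive bursts. Thus $G$ also satisfies (19). Since $\kappa\ge\tau-1$, the error is at most $\varepsilon\kappa$ when $\gamma$ is small and $\tau$ is large. ∎
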